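\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

{\theoremstyle{remark} \newtheorem{remark}{Remark}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title[Multi-agent Liquid Democracy without error margins]{Multi-agent Liquid Democracy without error margins: An Exact Voting Weight Measure with Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Bersetche listed three properties that a fractional extension of liquid democracy should have: it should agree with the classic model, delegating to a proxy should be equivalent to copying her, and each agent should receive the weight she keeps. He obtained Nash equilibria with a voting weight measure that has these properties only approximately. We construct a measure that has all three exactly, at every delegation matrix, and whose delegation game has a Nash equilibrium for all preferences when every agent may delegate to any other. It penalizes weight that is handed back to its owner by an agent who keeps a share, and it applies an arbitrarily small threshold to retained shares. The threshold can be dropped if no agent is indifferent between casting her vote and losing it. If delegation is confined to a network in which everyone may vote directly, the measure has approximate equilibria of every accuracy. No measure that agrees with the classic model, in the sense used here, has exact equilibria on all networks.
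\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In liquid democracy (LD), each agent either votes or passes her voting weight to a proxy, who may pass it on in turn. An agent who cares about who finally casts her vote must therefore react to the choices of the others. The resulting game need not have an equilibrium \cite{game}.

Bersetche \cite{B} proposed to restore equilibria by letting agents split their weight among several proxies and keep part of it. A rule that converts such choices into voting weights is called a voting weight measure. He asked for the following properties, stated precisely in Section \ref{sec:subpreli}.
\begin{itemize}
\item[(P1)] \emph{Generalization.} If each agent keeps all or none of her weight, the outcome is the classic one.
\item[(P2)] \emph{Delegation.} Handing one's vote to proxies who keep nothing has the same effect as copying their choices.
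\item[(P3)] \emph{Self-selection.} An agent receives at least the share of her own vote that she keeps, and receives nothing if she keeps nothing.
\end{itemize}
The natural Markov chain measure $V$ has these properties, but its game may lack equilibria \cite[Lemma 4.1]{B}. The main result of that paper \cite[Theorem 4.2]{B} concerns a measure $V^\eps$ that discards a fraction $\eps$ of the weight at every step. Its game always has an equilibrium, and (P1)--(P3) hold up to errors that vanish with $\eps$. For (P2), the convergence holds for each fixed delegation matrix but is not uniform. In fact, for every $\eps$ the worst-case error is at least $(1-\eps)^2$ of a vote (Section \ref{sec:motivation}).

The purpose of this paper is to show that equilibria can be obtained with no error in any of the three properties.

\subsection*{Contribution}

We define a measure $M$ with a penalty $\eps\in(0,1)$ and a threshold $\kappa\in[0,\frac12]$. Neither parameter depends on the number of agents, their preferences or their choices. Our main result, Theorem \ref{teo:main}, concerns the same game as \cite[Theorem 4.2]{B}, in which any agent may delegate to any other. It states the following.
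\begin{itemize}
\item $M$ satisfies (P1), (P2) and (P3) exactly, and conserves total weight when lost votes are counted.
\item If $\kappa>0$, the game has a Nash equilibrium for all preferences. If $\kappa=0$, it has one whenever no agent is indifferent between casting her vote and losing it.
\item The share of each vote that $M$ gives to each agent lies between the shares given by $V^\eps$ and by $V$, up to an additive $2\kappa/\eps$ in the lower bound.
\end{itemize}
The last item shows that stability is not obtained by discarding more votes. Indeed, $\kappa$ can be as small as we like, and for $\kappa=0$ every agent has at least her weight under $V^\eps$.

The proof in \cite{B} relies on the continuity of $V^\eps$, and no measure satisfying (P1) and (P2) is continuous. We instead use a fixed point argument to find a group of agents who delegate only among themselves, and complete it to an equilibrium by an explicit construction.

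The existence result for $V^\eps$ extends to delegation on arbitrary networks \cite[Section 4.3]{B}. Theorem \ref{teo:network} shows that this extension is impossible for any measure that satisfies (P1) for all inherent weights. It also shows that $M$ has approximate equilibria of every accuracy on each network that allows direct voting.

\subsection*{Related work}

The closest work is \cite{B}, from which we take the model, the properties, the game and the description of weight by particles. Multi-proxy delegation was resolved by linear algebra in \cite{degrave}, and damping along delegation chains is the basis of viscous democracy \cite{viscous}. Games with a single proxy per agent are studied in \cite{grossi,game}, and with random participation in \cite{cycles}. Pure equilibria can fail to exist in the models of \cite{game,cycles}.

In \cite{pirates,zhang}, fractional delegations are read as mixed strategies. Equilibria then exist by Nash's theorem, but (P2) fails \cite[Appendix A.2]{B}. That model discards a vote whenever it revisits an agent, and our penalty can be seen as a much more selective form of this rule. The paper \cite{zhang} also considers fractional delegations as transfers of shares, and compares the two equilibrium notions when agents evaluate voters identically. A property related to (P2), copy-robustness, is obtained in \cite{utke} for ranked delegations, without strategic agents. We know of no earlier measure that combines (P1)--(P3) with equilibria for all preferences.

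Applying Kakutani's theorem to continuation values, as we do in Lemma \ref{lem:committee}, is a standard method for discounted stochastic games that goes back to Fink \cite{fink}.

\subsection*{Organization of the paper}

Section \ref{sec:preli} recalls the model and explains the ideas behind $M$. Section \ref{sec:formal} defines $M$ and verifies its properties. Section \ref{sec:nash} studies equilibria and ends with the main theorem. The appendix contains the argument needed for $\kappa=0$.

\section{Preliminaries and main ideas}\label{sec:preli}

\subsection{Preliminaries}\label{sec:subpreli}

The set of agents is $N=\{1,\dots,n\}$. Let $X$ be the probability simplex of $\R^n$, with vertices $e_1,\dots,e_n$. Agent $i$ chooses a \emph{delegation weighting} $x_i\in X$. She keeps the share $x_{ii}$ and sends the share $x_{ij}$ to $j\ne i$. The \emph{delegation matrix} is $P=(x_1|\dots|x_n)$, and $\calP^n$ is the set of these matrices. We write $\calA^n$ for those with all entries in $\{0,1\}$, and $\calB^n$ for those with all diagonal entries in $\{0,1\}$.

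We call $j$ a \emph{keeper} if $x_{jj}>0$ and a \emph{relay} if $x_{jj}=0$. A \emph{delegation cycle} is a set of relays whose weightings are supported in that set.

A voting weight measure is a map $F:\calP^n\times\R^{n+1}\to\R^{n+1}$. Its second argument $f$ lists the inherent weights of the agents, and the coordinate $n+1$ records lost weight. With $\bm\delta_i$ the $i$-th unit vector of $\R^{n+1}$, the vector $F(P,\bm\delta_i)$ describes where the vote of $i$ ends up.

\begin{definition}[see {\cite[Section 3]{B}}]\label{def:props}
We consider the following properties of a measure $F$.
\begin{itemize}
\item[(P1)] For all $P\in\calB^n$, all $f$ and all $k\in N$,
\[
F_k(P,f)=\lim_{t\to\infty}x_{kk}\big(P^t(f_1,\dots,f_n)^\top\big)_k .
\]
\item[(P2)] Let $k$ be a relay who belongs to no delegation cycle, and suppose that $D:=\{j:x_{kj}>0\}$ consists of relays. Let $P^*$ be obtained from $P$ by replacing $x_k$ with
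\begin{equation}\label{eq:star}
x_k^*:=\frac{\sum_{j\in D}x_{kj}(x_j-x_{jk}e_k)}{1-\sum_{j\in D}x_{kj}x_{jk}} .
\end{equation}
Then $F(P,f)=F(P^*,f)$ for all $f$.
\item[(P3)] If $f_1,\dots,f_n\ge0$, then for all $P$ and $i\in N$ we have $F_i(P,f)\ge x_{ii}f_i$, and $F_i(P,f)=0$ if $x_{ii}=0$.
\end{itemize}
\end{definition}

The denominator in \eqref{eq:star} is positive, because otherwise $D\cup\{k\}$ would be a delegation cycle. In \cite{B}, (P1) is formulated for unit weights. We ask for it for every $f$.

The measures of \cite{B} can be described as follows. A particle located at $j$ is destroyed with probability $\eps$. If it survives, it stops at $j$ with probability $x_{jj}$ and moves to $l\ne j$ with probability $x_{jl}$. For $i,k\in N$, the number $V_k^\eps(P,\bm\delta_i)$ is the probability that a particle starting at $i$ stops at $k$:
\begin{equation}\label{eq:paths}
V^\eps_k(P,\bm\delta_i)=\sum_{t\ge0}(1-\eps)^{t+1}\sum_{i=j_0,j_1,\dots,j_t=k}x_{j_0j_1}\cdots x_{j_{t-1}j_t}\,x_{kk},
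\end{equation}
where consecutive agents in the inner sum are distinct. For general $f$ one has $V_k^\eps(P,f)=\sum_{i\in N}f_iV_k^\eps(P,\bm\delta_i)$. The measure $V=\lim_{\eps\to0}V^\eps$ is given by the same formulas with $\eps=0$.

\subsection{Motivation}\label{sec:motivation}

For $n=3$ and $0<t<1$, consider
\[
P_t=\big(e_2\,\big|\,(1-t)e_1+te_3\,\big|\,e_3\big),\qquad
P_t^*=\big(e_3\,\big|\,(1-t)e_1+te_3\,\big|\,e_3\big).
\]
These matrices are related as in (P2), with $k=1$. However,
\[
V_3^\eps(P_t,\bm\delta_1)=\frac{(1-\eps)^3t}{1-(1-\eps)^2(1-t)},\qquad V_3^\eps(P_t^*,\bm\delta_1)=(1-\eps)^2 .
\]
The first quantity vanishes as $t\to0$. Hence the supremum over $P$ of the error of $V^\eps$ in (P2) is at least $(1-\eps)^2$, and lowering the penalty does not make it small.

As $t\to0$, both $P_t$ and $P_t^*$ converge to matrices in $\calA^3$. The classic model loses the vote of agent $1$ in the first limit and gives it to agent $3$ in the second. Thus a measure satisfying (P1) and (P2) must be discontinuous.

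\subsection{The voting weight measure}

We let each particle remember its \emph{owner}, the agent whose vote it carries, and we make two changes to $V$.

The first is a \emph{return penalty}: when a keeper sends a particle directly to its owner, the particle is destroyed with probability $\eps$. No other move is penalized. Relays forward everything they receive, which is why (P2) survives. Among keepers, on the other hand, every round trip of a vote is costly to its owner.

The second change is a \emph{threshold}: a keeper whose retained share is at most $\kappa$ cannot cast the votes of others, and what she retains of those votes is lost. In measuring this share we disregard weight that she sends to relays only to get it back. The threshold is used only to deal with agents who are indifferent between casting and losing their vote.

\section{Formal framework}\label{sec:formal}

Fix $0<\eps<1$ and $0\le\kappa\le\frac12$. For $q\in[0,1]$, put
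\[
g(q):=\min\{1,\max\{0,q/\kappa-1\}\}\quad\text{if }\kappa>0,\qquad g(q):=1\quad\text{if }\kappa=0 .
\]
Thus $g$ is continuous and equals $1$ on $[2\kappa,1]$. If $\kappa>0$, it vanishes on $[0,\kappa]$.

Let $P\in\calP^n$. A particle owned by $i$ and located at $j$ stops there with probability $x_{jj}$, and moves to $l\ne j$ with probability
\begin{equation}\label{eq:trans}
p^i_{jl}:=\begin{cases}(1-\eps)x_{jl}&\text{if $j$ is a keeper and $l=i$},\\ x_{jl}&\text{otherwise}.\end{cases}
\end{equation}
With the remaining probability it is destroyed. Let $\pi^i_{jk}$ be the probability that it eventually stops at $k$.

For a keeper $k$, let $r_{jk}$ be the probability that $k$ is the first keeper visited by a particle starting at $j$, the starting point included. This does not depend on the owner. For $i\ne k$, the \emph{effective retention} of $k$ with respect to $i$ is
\begin{equation}\label{eq:q}
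q^i_k:=\frac{x_{kk}}{1-\sum_{j\text{ relay},\,j\ne i}x_{kj}r_{jk}}\in[x_{kk},1].
\end{equation}

\begin{definition}\label{def:M}
Let $m_{ii}:=\pi^i_{ii}$. For $k\ne i$, let $m_{ik}:=g(q^i_k)\pi^i_{ik}$ if $k$ is a keeper, and $m_{ik}:=0$ otherwise. The measure $M=M^{\eps,\kappa}$ is given by
\[
M_k(P,f):=\sum_{i\in N}f_im_{ik}\quad(k\in N),\qquad
M_{n+1}(P,f):=f_{n+1}+\sum_{i\in N}f_i\Big(1-\sum_{k\in N}m_{ik}\Big).
\]
\end{definition}

The definition treats all agents symmetrically. To compute $M$, first delete the agents from whom no keeper can be reached. The probabilities $r_{jk}$ are then obtained from one matrix inversion, and the probabilities $\pi^i_{jk}$ from one inversion for each owner.

\subsection{Self-selection and conservation of voting weight}

\begin{theorem}\label{teo:P3}
The measure $M$ satisfies (P3), and $\sum_{k=1}^{n+1}M_k(P,f)=\sum_{k=1}^{n+1}f_k$ for all $P$ and $f$. Each $M(P,\bm\delta_i)$ is a probability vector.
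\end{theorem}

\begin{proof}
We have $m_{ik}\ge0$ and $\sum_km_{ik}\le\sum_k\pi^i_{ik}\le1$. Together with Definition \ref{def:M}, this gives the last two claims. A particle starting at $i$ stops at once with probability $x_{ii}$, so $m_{ii}\ge x_{ii}$. No particle stops at a relay. These two facts give (P3).
\end{proof}

\subsection{The generalization property}

We derive (P1) from a comparison with the measures of \cite{B}. The \emph{delegation graph} of $P$ has an arc from $j$ to $l$ when $j\ne l$ and $x_{jl}>0$.

\begin{theorem}\label{teo:P1}
For all $P\in\calP^n$ and $i,k\in N$,
\begin{equation}\label{eq:sandwich}
V^\eps_k(P,\bm\delta_i)-\frac{2\kappa}{\eps}\le m_{ik}\le V_k(P,\bm\delta_i).
\end{equation}
The term $2\kappa/\eps$ can be omitted if $x_{kk}\ge2\kappa$. If no keeper lies on a directed cycle of the delegation graph and no diagonal entry of $P$ lies in $(0,2\kappa)$, then $m_{ik}=V_k(P,\bm\delta_i)$ for all $i,k\in N$. In particular, $M$ satisfies (P1).
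\end{theorem}

\begin{proof}
The probability $\pi^i_{ik}$ is a sum over the same walks as in \eqref{eq:paths}, with $(1-\eps)^{t+1}$ replaced by a factor between $(1-\eps)^t$ and $1$. Hence $V_k^\eps(P,\bm\delta_i)\le\pi^i_{ik}\le V_k(P,\bm\delta_i)$, which gives the upper bound. If $x_{kk}\ge2\kappa$, then $m_{ik}=\pi^i_{ik}$ by \eqref{eq:q}. Otherwise, since the inner sum in \eqref{eq:paths} is at most $x_{kk}$, we have $V_k^\eps(P,\bm\delta_i)\le 2\kappa/\eps$. This proves \eqref{eq:sandwich}.

A particle that starts at its owner can make a penalized move only from a keeper lying on a directed cycle. Under the additional hypotheses we therefore have $m_{ik}=\pi^i_{ik}=V_k(P,\bm\delta_i)$.

These hypotheses hold for $P\in\calB^n$. In that case the keepers are the absorbing states of the Markov chain with transition probabilities $x_{jl}$, so $V_k(P,\bm\delta_i)=\lim_tx_{kk}(P^te_i)_k$. Property (P1) follows by linearity.
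\end{proof}

\subsection{The delegation property}

\begin{theorem}\label{teo:P2}
The measure $M$ satisfies (P2).
\end{theorem}

\begin{proof}
Let $k$, $D$ and $P^*$ be as in (P2). Since $x^*_{kk}=0$, the matrices $P$ and $P^*$ have the same keepers, with the same weightings. It therefore suffices to show that they give the same probabilities $\pi^i_{jl}$ and $r_{jl}$ for every keeper $l$.

The hitting probabilities of a Markov chain form the minimal nonnegative solution of its first-step equations \cite[Theorem 1.3.2]{norris}. For each of the vectors $(\pi^i_{jl})_{j\in N}$ and $(r_{jl})_{j\in N}$, the equation at a relay $j$ is $u_j=x_j\cdot u$. Passing from $P$ to $P^*$ changes only the equation at $k$. If $u$ satisfies the equations at all $j\in D$, then
\[
u_k-x_k\cdot u=u_k-\sum_{j\in D}x_{kj}\,(x_j\cdot u)
=\Big(1-\sum_{j\in D}x_{kj}x_{jk}\Big)\big(u_k-x_k^*\cdot u\big).
\]
The first factor on the right is positive. Hence the two systems have the same solutions, and so the same minimal nonnegative solution.
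\end{proof}

\section{Equilibrium Analysis}\label{sec:nash}

\subsection{The Delegation Game}

Each agent $i$ has a preference vector $w_i\in\R^{n+1}$. Here $w_{ik}$ is her payoff when $k$ casts her vote, and $w_{i,n+1}$ is her payoff when it is lost. Let $W=(w_1,\dots,w_n)$. In the game $\calG(N,W,M)$, agent $i$ chooses $x_i\in X$ and receives
\[
U_i(x_i,x_{-i}):=w_i\cdot M(P,\bm\delta_i).
\]
By Theorem \ref{teo:P3}, adding a constant to all entries of $w_i$ adds that constant to $U_i$. \emph{In the lemmas and proofs below we therefore assume $w_{i,n+1}=0$}, and we write $L:=\max_{i,k}|w_{ik}|$.

A particle owned by $i$ earns $\hat w_{ii}:=w_{ii}$ if it stops at $i$, and $\hat w_{ik}:=g(q^i_k)w_{ik}$ if it stops at a keeper $k\ne i$. It earns $0$ if it is destroyed or moves forever. We set $\hat w_{ik}:=0$ for relays $k\neq i$. Let $u_i(j)$ be its expected earning when it starts at $j$. Then $U_i=u_i(i)$, $|u_i(j)|\le L$, and
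\begin{equation}\label{eq:u}
u_i(j)=x_{jj}\hat w_{ij}+\sum_{l\ne j}p^i_{jl}\,u_i(l).
\end{equation}

Our first lemma is a test for best responses.

\begin{lemma}\label{lem:br}
Fix $i$ and $x_{-i}$, and suppose that
\begin{equation}\label{eq:H}
\text{for every keeper $k\ne i$, the number $q^i_k$ does not depend on $x_i$.}
\end{equation}
For a particle owned by $i$ that starts at $j\ne i$, let $\rho_j$ be the probability that it arrives at $i$, and let $a_j$ be the expectation of its earning times the indicator that it never arrives at $i$. Put $\rho_i:=0$ and $a_i:=w_{ii}$. Then, for $y\in X$,
\begin{equation}\label{eq:frac}
U_i(y,x_{-i})=\frac{\sum_jy_ja_j}{\sum_jy_j(1-\rho_j)}
\end{equation}
if the denominator is positive, and $U_i(y,x_{-i})=0$ otherwise.

Moreover, a weighting $x_i$ with utility $v=u_i(i)$ is a best response provided that
\begin{itemize}
\item[(a)] $w_{ii}\le v$ and $u_i(j)\le v$ for all $j$, and
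\item[(b)] either $v\ge0$, or $\rho_j<1$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:trans} and \eqref{eq:H}, the numbers $a_j$ and $\rho_j$ do not depend on the weighting of $i$. Moves out of $i$ are not penalized. Conditioning on the first return to $i$ thus gives $U_i=\sum_jy_j(a_j+\rho_jU_i)$, which is \eqref{eq:frac}. If the denominator vanishes, the particle returns to $i$ forever and earns $0$.

For $j\ne i$ we have $u_i(j)=a_j+\rho_jv$. So (a) says that $a_j\le(1-\rho_j)v$ for all $j$, and \eqref{eq:frac} is then at most $v$. By (b), a weighting with vanishing denominator either does not exist or earns $0\le v$.
\end{proof}

We use Kakutani's theorem \cite{kakutani} in the following familiar form.

\begin{lemma}\label{lem:fix}
Let $Y$ be a finite product of simplices, the $i$-th over a finite nonempty set $S_i$, and let $\sigma_{ij}:Y\to\R$, $j\in S_i$, be continuous functions, called scores. There is $y\in Y$ such that each $y_i$ is supported on the indices $j$ that maximize $\sigma_{ij}(y)$.
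\end{lemma}

\begin{proof}
Assign to $y$ the product of the faces spanned by the maximizing indices. This correspondence has nonempty convex values and a closed graph, so it has a fixed point.
\end{proof}

\subsection{Stable committees}

We first construct the set of agents who will be the keepers at equilibrium.

A \emph{committee} is a nonempty set $K\subseteq N$ with weightings $x_k$, $k\in K$, that are supported in $K$ and satisfy $x_{kk}>0$. Its \emph{value} to an agent $i\in N$ is the solution $h_i\in\R^K$ of
\begin{equation}\label{eq:h}
h_i(k)=c_{ik}+\sum_{l\in K\setminus\{k\}}\beta_{il}\,x_{kl}\,h_i(l),\qquad k\in K,
\end{equation}
where
\begin{equation}\label{eq:cb}
c_{ik}:=\begin{cases}x_{ii}w_{ii}&k=i,\\ x_{kk}\,g(x_{kk})\,w_{ik}&k\ne i,\end{cases}
\qquad
\beta_{il}:=\begin{cases}1-\eps&l=i,\\1&l\ne i.\end{cases}
\end{equation}
The coefficients in row $k$ of \eqref{eq:h} are nonnegative and sum to at most $1-x_{kk}<1$. Hence the solution exists and is unique. Considering an entry of largest absolute value gives $|h_i(k)|\le L$. We write $t_i:=\max_{k\in K}h_i(k)$.

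Let $A:=\{i\in N:w_{ii}\ge0\}$ be the set of agents who weakly prefer casting their vote to losing it.

\begin{definition}\label{def:stable}
A committee is stable if
\begin{itemize}
\item[(S1)] $K\subseteq A$, and $t_i=h_i(i)=w_{ii}$ for all $i\in K$;
\item[(S2)] $t_i\ge w_{ii}$ for all $i\in A\setminus K$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:committee}
If $\kappa>0$ and $A\ne\emptyset$, a stable committee exists.
\end{lemma}

\begin{proof}
We solve an auxiliary problem on $A$ in which passing through an agent who keeps less than $\kappa$ is fined. The fine makes the problem continuous, and we then show that nobody pays it.

Let $Y$ be the set of families $x=(x_i)_{i\in A}$ of weightings supported in $A$. For $x\in Y$, put $b_k:=\max\{0,\kappa-x_{kk}\}$ and define $c_{ik}$ by \eqref{eq:cb}. For $i\in A$, define $H_i\in\R^A$ by
\begin{align}
H_i(i)&=x_{ii}w_{ii}+\sum_{l\in A\setminus\{i\}}x_{il}H_i(l),\label{eq:aux1}\\
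H_i(k)&=-b_k+(1-b_k)\Big(c_{ik}+\sum_{l\in A\setminus\{k\}}\beta_{il}x_{kl}H_i(l)\Big),\qquad k\ne i.\label{eq:aux2}
\end{align}
Substitute \eqref{eq:aux1} into \eqref{eq:aux2}. Since $b_k+x_{kk}\ge\kappa$, row $k$ of the resulting system has nonnegative coefficients with sum at most $(1-b_k)(1-x_{kk})\le1-\kappa/2$. Thus $H_i$ is well defined and depends continuously on $x$.

Apply Lemma \ref{lem:fix} with the scores $\sigma_{ii}=w_{ii}$ and $\sigma_{il}=H_i(l)$ for $l\ne i$, and let $x$ be the resulting point. By \eqref{eq:aux1}, $v_i:=H_i(i)$ is the largest score of agent $i$. Hence
\[
v_i\ge w_{ii}\ge0\qquad\text{and}\qquad H_i(l)\le v_i\quad\text{for all }l\in A.
\]

Let $K:=\{k\in A:x_{kk}\ge\kappa\}$. If $k\in A\setminus K$ and $k\ne i$, then $c_{ik}=0$ and $b_k>0$. So \eqref{eq:aux2} gives
\[
H_i(k)\le-b_k+(1-b_k)v_i<v_i,
\]
and therefore $x_{ik}=0$. Thus each $x_i$ is supported in $K\cup\{i\}$. An agent $i\in A\setminus K$ has $x_{ii}<1$, so she sends a positive share to some member of $K$. In particular $K\ne\emptyset$, and $K$ is a committee.

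For $k\in K$ we have $b_k=0$, and the equations \eqref{eq:aux1}--\eqref{eq:aux2} indexed by $K$ are exactly \eqref{eq:h}. Hence $H_i=h_i$ on $K$. If $i\in K$, then $x_{ii}>0$, so the score $w_{ii}$ is maximal and $t_i=h_i(i)=v_i=w_{ii}$. If $i\in A\setminus K$, some member of $K$ has maximal score, so $t_i=v_i\ge w_{ii}$.
\end{proof}

The counterpart for $\kappa=0$ is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:committee0}
If $\kappa=0$, $A\ne\emptyset$ and $w_{ii}\ne0$ for all $i$, a stable committee exists.
\end{lemma}

\subsection{Existence of equilibria}

Given a stable committee, an outsider can delegate to the member she values most. The difficulty comes from outsiders who would rather lose their vote, since the game offers no abstention. Two or more of them can form a delegation cycle, but a single one cannot. In that case we let her exchange weight with one member of the committee. The return penalty then destroys almost all of her vote, while all other votes are unaffected.

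\begin{theorem}\label{teo:nash}
Suppose that $\kappa>0$, or that $\kappa=0$ and $w_{ii}\ne w_{i,n+1}$ for all $i\in N$. Then $\calG(N,W,M)$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. If $A=\emptyset$, arrange all agents in one directed cycle. Each has utility $0$. A deviating agent $i$ is the only possible keeper, so she obtains $m_{ii}w_{ii}\le0$.

Now let $A\ne\emptyset$, and take a stable committee $(K,(x_k)_{k\in K})$ from Lemma \ref{lem:committee} or Lemma \ref{lem:committee0}. For $i\notin K$, choose $d(i)\in K$ with $h_i(d(i))=t_i$. Let $Z:=\{i\notin K:t_i<0\}$. By (S1) and (S2),
\begin{equation}\label{eq:signs}
t_i\ge\max\{0,w_{ii}\}\quad\text{for }i\notin Z,\qquad w_{ii}<0\quad\text{for }i\in Z.
\end{equation}

\emph{Step 1: the weightings.} Put $y_k:=x_k$ for $k\in K$, and $y_i:=e_{d(i)}$ for $i\notin K\cup Z$. If $|Z|\ge2$, arrange the agents of $Z$ in one directed cycle. If $Z=\{z\}$, call $z$ the \emph{exceptional agent} and write $d:=d(z)$. In this case choose $s\in(0,1)$ with
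\begin{equation}\label{eq:s}
sL/\eps\le\min\{|t_z|,|w_{zz}|\},
\end{equation}
set $y_z:=e_d$, and replace $y_d$ with
\[
y_d:=s\,x_d+(1-s)e_z.
\]
In all cases, the set of keepers of $(y_1|\dots|y_n)$ is $K$. From now on $u_i$ and $q^i_k$ refer to this matrix. We check the conditions of Lemma \ref{lem:br} for each agent.

\emph{Step 2: condition \eqref{eq:H}.} Let agent $i$ use an arbitrary weighting. A keeper $k\ne i$ sends a positive share to a relay $j\ne i$ only if there is an exceptional agent and $(k,j)=(d,z)$. Then $r_{zd}=1$ and
\[
q^i_d=\frac{s\,x_{dd}}{1-(1-s)}=x_{dd}.
\]
Hence $q^i_k=x_{kk}$ for all $k\in K\setminus\{i\}$, with the single exception $q^z_d=s\,x_{dd}$. None of these numbers depends on the weighting of $i$.

\emph{Step 3: agents who are not exceptional.} Let $i$ be such an agent. We claim that $u_i=h_i$ on $K$. At each $k\in K$ with $y_k=x_k$, equation \eqref{eq:u} is row $k$ of \eqref{eq:h}. If there is an exceptional agent $z$, then $u_i(z)=u_i(d)$ because $z$ is a relay. The move from $d$ to $z$ is not penalized because $z\ne i$. So
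\[
u_i(d)=s\Big(c_{id}+\sum_{l\in K\setminus\{d\}}\beta_{il}x_{dl}u_i(l)\Big)+(1-s)u_i(d),
\]
which is equivalent to row $d$ of \eqref{eq:h}. The claim follows by uniqueness.

For $j\notin K$, we have $u_i(j)=0$ if $j$ lies on the cycle formed by $Z$, and $u_i(j)=h_i(d(j))$ otherwise. Thus $u_i(j)\le\max\{0,t_i\}$ for all $j\in N$. Moreover $u_i(i)=t_i$ if $i\notin Z$, and $u_i(i)=0$ if $i\in Z$. By \eqref{eq:signs}, in both cases
\[
u_i(i)=\max\{0,t_i\}\ge\max\{0,w_{ii}\}.
\]
Lemma \ref{lem:br} shows that $y_i$ is a best response.

\emph{Step 4: the exceptional agent.} Let $v:=u_z(z)=u_z(d)$. For the owner $z$, the move from $d$ to $z$ is penalized. Equation \eqref{eq:u} at $d$ therefore reads
\[
v=s\xi+(1-s)(1-\eps)v,\qquad\text{where }\xi:=x_{dd}\hat w_{zd}+\sum_{l\in K\setminus\{d\}}x_{dl}u_z(l).
\]
Since $|\xi|\le L$, we get $|v|\le sL/\eps$. By \eqref{eq:s}, $v\ge t_z$ and $v\ge w_{zz}$.

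We must also check that no other proxy has become better than $d$. Let $\Delta(k):=u_z(k)-h_z(k)$ for $k\in K$. By the choice of $d$, we have $\Delta(d)=v-t_z\ge0$. For $k\ne d$, subtracting \eqref{eq:h} from \eqref{eq:u} gives
\[
\Delta(k)=\sum_{l\in K\setminus\{k\}}x_{kl}\Delta(l).
\]
If $\max\Delta$ exceeded $\Delta(d)$, it would be positive and attained at some $k\ne d$. This would give $\max\Delta\le(1-x_{kk})\max\Delta$, which is impossible. Hence
\[
u_z(k)\le h_z(k)+v-t_z\le v\qquad\text{for all }k\in K.
\]
For $j\notin K\cup\{z\}$ it follows that $u_z(j)=u_z(d(j))\le v$. This proves condition (a) of Lemma \ref{lem:br}.

Finally, a particle starting at $j\ne z$ is at a keeper or moves directly to one, and it stops there with positive probability. So $\rho_j<1$ for all $j$, condition (b) holds, and $y_z$ is a best response.
\end{proof}

We illustrate the construction on two known examples. The preferences $w_1=(0,-1,1)$, $w_2=(1,0,-1)$ admit no equilibrium under $V$ \cite[Lemma 4.1]{B}. Here $K=\{2\}$ is a stable committee and agent $1$ is exceptional. Under $M$, the weightings $y_1=(0,1)$ and $y_2=(1-s,s)$ form an equilibrium for every $0<s\le\eps/2$.

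Next, take three agents with $w_{ii}=1$ and $w_{i,i+1}=2$ (agent indices modulo $3$), and all other entries $0$. The classic game has no pure equilibrium \cite[Lemma 4]{pirates}. Let $q=\sqrt\eps/(1+\sqrt\eps)$, assume $2\kappa\le q$, and put $x_i=qe_i+(1-q)e_{i+1}$. Since $2q+(1-\eps)(1-q)^2=1$, the solution of \eqref{eq:h} is $h_i(i)=h_i(i+1)=1$ and $h_i(i+2)=(1-\eps)(1-q)$. So these weightings form a stable committee with $K=N$, and hence an equilibrium.

\begin{remark}
The measure $M$ also preserves the equilibria of the classic game. At a matrix in $\calA^n$ condition \eqref{eq:H} holds. Since $a_j=0$ whenever $\rho_j=1$, Lemma \ref{lem:br} shows that the utility of any deviation is an average of the utilities of the deviations $e_j$. By (P1), these are the classic utilities. Hence a matrix in $\calA^n$ is an equilibrium of $\calG(N,W,M)$ if and only if it is an equilibrium of the classic game.
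\end{remark}

\subsection{Delegation on a network}

A \emph{network} assigns to each agent a nonempty set $\calN_i\subseteq N$, and restricts her to weightings supported in $\calN_i$. A \emph{$\gamma$-equilibrium} is a choice of admissible weightings from which no agent can gain more than $\gamma$ by an admissible deviation.

The example in part (i) below is a version of a known three-player cyclic game without equilibria in stationary mixed strategies; see \cite{bgy}. The device in part (ii), forcing agents to keep a minimum share, is used for a different purpose in \cite{pirates}.

\begin{theorem}\label{teo:network}
\begin{itemize}
\item[(i)] There is a network on six agents, three of whom cannot vote directly, and there are preferences, for which no measure satisfying (P1) of Definition \ref{def:props} has a Nash equilibrium.
\item[(ii)] Let $0<\eps<1$ and $0\le\kappa\le\frac12$. If $i\in\calN_i$ for all $i$, then $M$ has a $\gamma$-equilibrium for all preferences and all $\gamma>0$.
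\end{itemize}
\end{theorem}

\begin{proof}
(i) The agents are $i$ and $i'$ for $i\in\{1,2,3\}$, with indices modulo $3$. Let $\calN_i=\{i+1,i'\}$ and $\calN_{i'}=\{i'\}$. Agent $i$ has payoff $1$ for $i'$, payoff $3$ for $(i+1)'$, and payoff $0$ for every other outcome. All admissible matrices lie in $\calB^6$, so (P1) determines her utility.

Let $p_i$ be the share that $i$ sends to $i'$, and suppose that $(p_1,p_2,p_3)$ is an equilibrium. The $p_i$ are not all zero, since each agent can secure utility $1$. By symmetry we may assume that $p_2>0$ is the largest. Then
\[
U_1=\frac{p_1+3(1-p_1)p_2}{p_1+(1-p_1)\big(p_2+(1-p_2)p_3\big)} .
\]
This is an average of $1$ and $3p_2/(p_2+(1-p_2)p_3)\ge\frac32$, in which $1$ has positive weight unless $p_1=0$. So $p_1=0$. Then $U_3=p_3/(p_3+(1-p_3)p_2)$, which forces $p_3=1$. Then $U_2=p_2+3(1-p_2)$, which forces $p_2=0$, a contradiction.

(ii) Fix $\eta\in(0,1)$, and consider weightings $x_i=\eta e_i+(1-\eta)y_i$ with $y_i\in X$ supported in $\calN_i$. For each $i$, all other agents are keepers. Hence $q^i_k=x_{kk}$, condition \eqref{eq:H} holds, and $\rho_j\le1-\eps$ for all $j$. The numbers $a_j$ and $\rho_j$, $j\ne i$, solve first-step systems with row sums at most $1-\eta$, so they are continuous in $y$.

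Apply Lemma \ref{lem:fix} to $y$, with the scores $a_j/(1-\rho_j)=U_i(e_j,x_{-i})\in[-L,L]$ for $j\in\calN_i$. By \eqref{eq:frac}, the utility of any admissible weighting is an average of these scores. For $x_i$, only the forced share $\eta$ can fall on a score that is not maximal. Its weight in the average is at most $\eta/\eps$, since the denominator in \eqref{eq:frac} is at least $\eps$. So no agent can gain more than $2L\eta/\eps$, which is at most $\gamma$ for small $\eta$.
\end{proof}

\subsection{An exact and stable Liquid Democracy model}

We can now state the main result. Items (I)--(V) correspond to those of \cite[Theorem 4.2]{B}, with every error margin removed.

\begin{theorem}\label{teo:main}
Let $0<\eps<1$ and $0<\kappa\le\frac12$. For every number of agents $n$, the measure $M=M^{\eps,\kappa}$ has the following properties.
\begin{itemize}
\item[(I)] Generalization. Property (P1) holds exactly on $\calB^n$, and in particular on $\calA^n$.
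\item[(II)] Delegation. Property (P2) holds exactly, for all $P$ and $f$.
\item[(III)] Self-selection. Property (P3) holds exactly.
\item[(IV)] Conservation. We have $\sum_{k=1}^{n+1}M_k(P,f)=\sum_{k=1}^{n+1}f_k$ for all $P$ and $f$.
\item[(V)] Existence of equilibria. For all preferences $w_1,\dots,w_n\in\R^{n+1}$, the game $\calG(N,W,M)$, in which each agent may use any weighting in $X$, has a Nash equilibrium.
\item[(VI)] Comparison. For all $P\in\calP^n$, $f\in\R^{n+1}_{\ge0}$ and $k\in N$,
\[
V_k^\eps(P,f)-\frac{2\kappa}{\eps}\sum_{i\in N}f_i\;\le\;M_k(P,f)\;\le\;V_k(P,f).
\]
\end{itemize}
For $\kappa=0$, items (I)--(IV) and (VI) remain true, and (V) holds whenever $w_{ii}\ne w_{i,n+1}$ for all $i\in N$.
\end{theorem}

\begin{proof}
Items (I) and (VI) follow from Theorem \ref{teo:P1} and linearity in $f$. Item (II) is Theorem \ref{teo:P2}, items (III) and (IV) are Theorem \ref{teo:P3}, and item (V) is Theorem \ref{teo:nash}.
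\end{proof}

\section{Conclusions}

When agents may delegate freely, the properties proposed in \cite{B} are compatible with the existence of equilibria for all preferences, with no approximation. Long chains of delegations need not be penalized. It is enough to penalize weight that a keeper returns to its owner, and to apply an arbitrarily small threshold.

Exactness has two unavoidable costs: the measure is discontinuous, and exact equilibria cannot be guaranteed on all networks. We leave open whether our measure needs the threshold, that is, whether $M^{\eps,0}$ always has an equilibrium when some agents are indifferent between casting and losing their vote.

\appendix
\section{Stable committees without a threshold}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:committee0}]
We take a limit of stable committees, and then remove the members whose retained share has vanished. By hypothesis, $w_{ii}>0$ for all $i\in A$.

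Choose positive thresholds $\kappa_m\to0$, with associated functions $g_m$, and take a stable committee for each by Lemma \ref{lem:committee}. The values are bounded by $L$. Along a subsequence, the set $K$ is therefore constant and the weightings and values converge. Since $|qg_m(q)-q|\le2\kappa_m$ for $q\in[0,1]$, the limit consists of a nonempty set $K\subseteq A$, weightings $(x_k)_{k\in K}$ supported in $K$, and vectors $h_i\in\R^K$, $i\in A$, with the following properties for $g\equiv1$:
\begin{itemize}
\item[(a)] for $i\in K$, the vector $h_i$ satisfies \eqref{eq:h}, and $\max h_i=h_i(i)=w_{ii}$;
\item[(b)] for $i\in A\setminus K$, the vector $h_i$ satisfies \eqref{eq:h} with $\le$ in place of $=$, and $\max h_i\ge w_{ii}$.
\end{itemize}
Among all data with these properties, choose one with $|K|$ minimal. We claim that $x_{jj}>0$ for all $j\in K$.

Suppose that $x_{jj}=0$, and put $K':=K\setminus\{j\}$. This set supports $x_j$, so it is nonempty. Row $j$ of \eqref{eq:h} gives
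\begin{equation}\label{eq:rowj}
h_i(j)\le\sum_{l\in K'}\beta_{il}x_{jl}h_i(l)\qquad\text{for all }i\in A,
\end{equation}
with equality if $i\in K$.

Let $k\in K'$ satisfy $x_{kj}>0$. Row $k$ of the system for $h_k$ expresses $w_{kk}$ as an average of numbers that are at most $w_{kk}$, and $h_k(j)$ has positive weight in it. Hence $h_k(j)=w_{kk}$. Now \eqref{eq:rowj} gives $w_{kk}\le(1-\eps x_{jk})w_{kk}$, so $x_{jk}=0$. We have shown that
\[
x_{kj}x_{jk}=0\qquad\text{for all }k\in K'.
\]
Consequently the numbers $x'_{kl}:=x_{kl}+x_{kj}x_{jl}$, for $k,l\in K'$, define weightings supported in $K'$ with $x'_{kk}=x_{kk}$.

In each row $k\in K'$ of the system for $h_i$, replace $\beta_{ij}h_i(j)$ with the right-hand side of \eqref{eq:rowj}. This produces row $k$ of \eqref{eq:h} for $(K',x')$. If $i\in K'$, the replacement preserves equality. If $i\in A\setminus K'$, it does not decrease the right-hand side. For $i=j$, this uses $\beta_{jj}h_j(j)\le h_j(j)$, which holds because $h_j(j)=w_{jj}>0$.

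Restricting $h_i$ to $K'$ does not change its maximum. Indeed, for $i\in K'$ the maximum is attained at $i$, and for $i\notin K'$ inequality \eqref{eq:rowj} bounds $h_i(j)$ by an average of the other entries. So $K'$, $x'$ and the restricted vectors satisfy (a) and (b). This contradicts minimality and proves the claim.

Thus $K$ is a committee. For $i\in K$, the vector $h_i$ is its value by uniqueness, which gives (S1). For $i\in A\setminus K$, write (b) as $h_i\le c_i+Bh_i$, where $B$ is nonnegative with row sums less than $1$. Iterating gives $h_i\le\sum_{t\ge0}B^tc_i$, and the right-hand side is the value of the committee to $i$. Hence $t_i\ge\max h_i\ge w_{ii}$, which is (S2).
\end{proof}

\end{document}
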